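# A short proof of one-sweep recovery in spatial-sign-based multilinear principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial-sign-based multilinear principal component analysis (SMPCA) estimates the loading spaces of heavy-tailed tensor data one mode at a time. Yang, Liang, Zhou and Feng (2026) proved that, under a separable elliptical model, each population update returns the target loading space whatever the projectors in the other modes. We give a short, self-contained proof of this theorem. One Gaussian integral shows that every population mode scatter is a strictly increasing function of the corresponding shape factor, and the eigenvectors, eigenvalue ordering, ties and eigengap are read off together. The same formula reduces the dependence of the eigengap bound on the condition number from the fifth power to the first. We also recover the sample error bounds by second-moment calculations, with no logarithmic factor and no restriction on the ratio of dimension to sample size.

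**Keywords:** eigengap, matrix function, multilinear principal component analysis, spatial median, spatial sign

## 1 Introduction

When observations are tensors, principal components can be sought separately in each mode. Multilinear principal component analysis does this by cycling through small eigenvalue problems (Lu et al. 2008). Its criterion is quadratic, so a few large observations can determine the answer. For vector data, a classical remedy is to project the centered observations onto the unit sphere (Locantore et al. 1999; Marden 1999).

The resulting spatial-sign covariance matrix has been studied closely. Under ellipticity it has the eigenvectors of the shape matrix, and its eigenvalues are in the same order (Marden 1999; Gervini 2008). Dürre et al. (2016, Proposition 3) expressed those eigenvalues as one-dimensional integrals, starting from the known diagonalization and using a tabulated multiple integral. He et al. (2022, Proposition 2.1) obtained the eigenvectors and ordering for row and column Kendall's tau matrices. The effect of estimating the center was examined by Dürre et al. (2014) and Boente et al. (2019).

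Yang et al. (2026) combined spatial signs with mode-wise updates. Their central result, Theorem 4.3, diagonalizes the population block scatter, orders its eigenvalues, bounds its eigengap and deduces recovery in one sweep. They reach it after a structure theorem for the spatial-sign covariance matrix and a proposition on eigengaps. The argument below needs neither as a preliminary, because it treats the scatter as a function of a matrix instead of finding eigenvectors and then comparing eigenvalues.

This paper makes three contributions.

1. We prove their Theorem 4.3 in full from the formula $\boldsymbol\Gamma_n=h(\boldsymbol\Sigma_n)$, with $h$ strictly increasing. The whole proof is Appendix A.1. Its only outside ingredient is Ky Fan's maximum principle, which also underlies the block update itself.
2. The same formula covers the initial scatter and replaces $\kappa_0^5$ by $\kappa_0$ in their eigengap bound.
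3. We derive their sample results, Theorems 4.6 and 4.7, without matrix concentration inequalities or the Davis–Kahan theorem. The rates are sharper, and the condition $p/M\to0$ is dropped.

Several ingredients are borrowed. The scalar integral in Appendix A.1 is that of Dürre et al. (2016), and the Laplace-transform device used to derive it is classical for ratios of quadratic forms (Magnus 1986). The curvature inequality and its use for subspace perturbation appear in Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). The treatment of the spatial median combines the usual convexity argument (Hjort and Pollard 1993) with a growth bound of the type in Minsker and Strawn (2023, Theorem 2.3). Everything we need from these sources is proved below. Our comparisons with Yang et al. (2026) rest on their main text. Their appendices were not available to us, and routine steps may coincide with steps there.

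Section 2 fixes notation and the model, and Section 3 recalls the method. Section 4 states the results, and Section 5 discusses their scope. Appendices A and B contain the population and sample proofs.

## 2 Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\kappa$ for the condition number. For a symmetric matrix $\mathbf A$, the matrix $f(\mathbf A)$ has the same eigenvectors, with $f$ applied to the eigenvalues. All projectors are orthogonal. The distance between two projectors of rank $r$ is given by
$$
d(\mathbf P,\mathbf P')^2=\tfrac12\|\mathbf P-\mathbf P'\|_F^2=r-\operatorname{tr}(\mathbf P\mathbf P').
$$
*Ky Fan's principle* (Fan 1949) states that, among projectors of rank $r$, $\operatorname{tr}(\mathbf A\mathbf P)$ is maximized by a projector onto $r$ leading eigenvectors of $\mathbf A$.

### 2.1 Spatial signs and the elliptical model

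Let $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^p$ be vectorized tensors of size $P_1\times\cdots\times P_N$, where $p=\prod_nP_n$. The separable elliptical model is
$$
\mathbf x_m=\boldsymbol\mu+R_m\boldsymbol\Sigma^{1/2}\mathbf u_m,\qquad
\boldsymbol\Sigma=\boldsymbol\Sigma_N\otimes\cdots\otimes\boldsymbol\Sigma_1. \tag{1}
$$
Here $\mathbf u_m$ is uniform on the unit sphere, $R_m>0$ is independent of $\mathbf u_m$, and $\boldsymbol\Sigma_n$ is positive definite with trace $P_n$.

Put $\mathfrak s(\mathbf x)=\mathbf x/\|\mathbf x\|_2$, with $\mathfrak s(\mathbf 0)=\mathbf 0$, and let $\widehat{\boldsymbol\mu}$ be any minimizer of $\sum_m\|\mathbf x_m-\boldsymbol\theta\|_2$ over $\boldsymbol\theta$. Define
$$
\mathbf s_m=\mathfrak s(\mathbf x_m-\boldsymbol\mu),\quad
\widehat{\mathbf s}_m=\mathfrak s(\mathbf x_m-\widehat{\boldsymbol\mu}),\quad
\boldsymbol\Omega=\mathbb E(\mathbf s_m\mathbf s_m^T),\quad
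\widehat{\boldsymbol\Omega}=\frac1M\sum_m\widehat{\mathbf s}_m\widehat{\mathbf s}_m^T .
$$

### 2.2 Mode scatters

Whenever a mode $n$ is fixed, we permute the coordinates so that its Kronecker factor comes last. Then $\boldsymbol\Sigma=\boldsymbol\Sigma_{-n}\otimes\boldsymbol\Sigma_n$ with $\boldsymbol\Sigma_{-n}=\bigotimes_{j\ne n}\boldsymbol\Sigma_j$. Also $\mathbf s_m=\operatorname{vec}(\mathbf S_m)$ and $\widehat{\mathbf s}_m=\operatorname{vec}(\widehat{\mathbf S}_m)$, where $\mathbf S_m$ and $\widehat{\mathbf S}_m$ are the $P_n\times(p/P_n)$ unfoldings.

For a positive semidefinite matrix $\mathbf W$ of order $p/P_n$, set
$$
\boldsymbol\Gamma_n(\mathbf W)=\mathbb E(\mathbf S_m\mathbf W\mathbf S_m^T),\qquad
\widehat{\boldsymbol\Gamma}_n(\mathbf W)=\frac1M\sum_m\widehat{\mathbf S}_m\mathbf W\widehat{\mathbf S}_m^T .
$$
Equivalently, $\boldsymbol\Gamma_n(\mathbf W)$ is the unique symmetric matrix such that
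$$
\operatorname{tr}\{\boldsymbol\Gamma_n(\mathbf W)\mathbf B\}=\operatorname{tr}\{\boldsymbol\Omega(\mathbf W\otimes\mathbf B)\}
\quad\text{for all symmetric }\mathbf B. \tag{2}
$$
The same identity holds with hats on $\boldsymbol\Gamma_n$ and $\boldsymbol\Omega$.

## 3 Spatial-sign-based multilinear principal component analysis

Fix ranks $1\le K_n<P_n$, and put $K=\prod_nK_n$ and $K_{-n}=K/K_n$. For a tuple $\mathsf P=(\mathbf P_1,\dots,\mathbf P_N)$ of projectors with these ranks, the population criterion is
$$
\Psi(\mathsf P)=\operatorname{tr}\{\boldsymbol\Omega(\mathbf P_N\otimes\cdots\otimes\mathbf P_1)\}.
$$
The sample criterion $\widehat\Psi$ uses $\widehat{\boldsymbol\Omega}$ in place of $\boldsymbol\Omega$. Let $\mathsf P_{-n}$ be the tuple without its $n$th entry. The initial and block scatters are
$$
\boldsymbol\Gamma_n^{\rm init}=\boldsymbol\Gamma_n(\mathbf I),\qquad
\boldsymbol\Gamma_n^{\rm blk}(\mathsf P_{-n})=\boldsymbol\Gamma_n\Big(\bigotimes_{j\ne n}\mathbf P_j\Big),
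$$
and their sample versions are defined likewise. By (2),
$$
\Psi(\mathbf P_n,\mathsf P_{-n})=\operatorname{tr}\{\boldsymbol\Gamma_n^{\rm blk}(\mathsf P_{-n})\mathbf P_n\}.
$$

SMPCA starts from leading rank-$K_n$ eigenprojectors $\widehat{\mathbf P}_n^{(0)}$ of $\widehat{\boldsymbol\Gamma}_n^{\rm init}$. A *block update* replaces $\mathbf P_n$ by a maximizer of $\widehat\Psi(\cdot,\mathsf P_{-n})$, and a *sweep* updates every mode once. Population updates use $\Psi$ instead.

## 4 Theoretical properties

Assumption 4.1 and results 4.2–4.4, 4.6 and 4.7 carry the same numbers as their counterparts in Yang et al. (2026).

### 4.1 Targets and assumptions

Let $\boldsymbol\Sigma_n$ have eigenvalues $\lambda_{n,1}\ge\cdots\ge\lambda_{n,P_n}>0$ and orthonormal eigenvectors $\mathbf Q_n=[\mathbf q_{n,1},\dots,\mathbf q_{n,P_n}]$. The target $\mathbf P_n^\star$ is the projector onto the first $K_n$ of these vectors. The eigenvalues of $\boldsymbol\Sigma$ are $\nu_{\mathbf i}=\prod_n\lambda_{n,i_n}$. With independent standard normal variables $Z_{\mathbf i}$, put
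$$
\omega_{\mathbf i}=\mathbb E\,\frac{\nu_{\mathbf i}Z_{\mathbf i}^2}{\sum_{\mathbf j}\nu_{\mathbf j}Z_{\mathbf j}^2}. \tag{3}
$$

For a fixed mode $n$, write $\mathbf i=(a,k)$, where $a=i_n$ and $k$ collects the other indices. The eigenpairs of $\boldsymbol\Sigma_{-n}$ are $\theta_k=\prod_{j\ne n}\lambda_{j,i_j}$ and $\mathbf v_k=\bigotimes_{j\ne n}\mathbf q_{j,i_j}$. Define
$$
w_k=\mathbf v_k^T\mathbf W\mathbf v_k,\qquad
g_{n,a}(\mathbf W)=\sum_kw_k\,\omega_{(a,k)},\qquad
\delta_n(\mathbf W)=g_{n,K_n}(\mathbf W)-g_{n,K_n+1}(\mathbf W),
$$
and
$$
\Delta_n^\Sigma=\lambda_{n,K_n}-\lambda_{n,K_n+1},\qquad
\Delta_n^{\rm sgn}=\min_k\{\omega_{(K_n,k)}-\omega_{(K_n+1,k)}\},\qquad
\Delta_n^{\rm init}=\delta_n(\mathbf I).
$$
For $\mathbf W=\bigotimes_{j\ne n}\mathbf P_j$ we have $w_k=\prod_{j\ne n}\mathbf q_{j,i_j}^T\mathbf P_j\mathbf q_{j,i_j}$. Thus $g_{n,a}(\mathbf W)$ is the quantity $g_{n,a}(\mathsf P_{-n})$ of Yang et al. (2026).

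In asymptotic statements $M\to\infty$ and $N$ is fixed, while the dimensions and ranks may vary with $M$.

**Assumption 4.1.**

(a) The observations are i.i.d. from (1), and $p\ge2$.

(b) With $\xi_m=R_m/\sqrt p$, we have $\mathbb E\xi_m^{-1}\ge c_\xi$ and $\mathbb E\xi_m^{-2}\le C_\xi$ for fixed positive constants.

(c) $\kappa(\boldsymbol\Sigma)\le\kappa_0$ for a fixed constant.

(d) $\Delta_n^\Sigma>0$ for every $n$.

### 4.2 Population geometry

**Proposition 4.2 (Size of the eigengaps).** *Under Assumptions 4.1(a),(d),*
$$
\Delta_n^{\rm sgn}\ge\frac{\Delta_n^\Sigma}{(p+2)\,\kappa(\boldsymbol\Sigma)}>0,\qquad
\Delta_n^{\rm init}\ge\frac p{P_n}\Delta_n^{\rm sgn}.
$$

The earlier bound has $\kappa_0^5$ in place of $\kappa(\boldsymbol\Sigma)$. The proof of the main theorem, which follows, does not use this proposition.

**Theorem 4.3 (Mode scatters and recovery in one sweep).** *Let Assumptions 4.1(a),(d) hold. For every mode $n$ and every nonzero positive semidefinite $\mathbf W$,*
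$$
\boldsymbol\Gamma_n(\mathbf W)=\mathbf Q_n\operatorname{diag}\{g_{n,a}(\mathbf W)\}_{a=1}^{P_n}\mathbf Q_n^T, \tag{4}
$$
*and the $g_{n,a}(\mathbf W)$ have the same strict order and the same ties as the $\lambda_{n,a}$. Moreover,*
$$
\delta_n(\mathbf W)\ge\operatorname{tr}(\mathbf W)\,\Delta_n^{\rm sgn}>0, \tag{5}
$$
*and every rank-$K_n$ projector $\mathbf P_n$ satisfies*
$$
\operatorname{tr}\{\boldsymbol\Gamma_n(\mathbf W)(\mathbf P_n^\star-\mathbf P_n)\}\ge\delta_n(\mathbf W)\,d(\mathbf P_n,\mathbf P_n^\star)^2. \tag{6}
$$
*In particular, for every $\mathsf P_{-n}$, the $K_n$th eigengap of $\boldsymbol\Gamma_n^{\rm blk}(\mathsf P_{-n})$ is at least $K_{-n}\Delta_n^{\rm sgn}$, and*
$$
\Psi(\mathbf P_n^\star,\mathsf P_{-n})-\Psi(\mathbf P_n,\mathsf P_{-n})\ge K_{-n}\Delta_n^{\rm sgn}\,d(\mathbf P_n,\mathbf P_n^\star)^2. \tag{7}
$$
*Therefore $\mathbf P_n^\star$ is the only solution of the population update in mode $n$, and one population sweep takes any tuple to $\mathsf P^\star=(\mathbf P_1^\star,\dots,\mathbf P_N^\star)$.*

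The case $\mathbf W=\bigotimes_{j\ne n}\mathbf P_j$ is the theorem of Yang et al. (2026). The case $\mathbf W=\mathbf I$ describes the initial scatter.

**Corollary 4.4 (Unique global maximizer).** *Under the same assumptions, every tuple $\mathsf P$ satisfies*
$$
\Psi(\mathsf P^\star)-\Psi(\mathsf P)\ge\sum_nK_{-n}\Delta_n^{\rm sgn}\,d(\mathbf P_n,\mathbf P_n^\star)^2 .
$$
*Hence $\mathsf P^\star$ is the only maximizer of $\Psi$.*

### 4.3 Statistical properties

Let $\boldsymbol\Pi^\star=\mathbf P_N^\star\otimes\cdots\otimes\mathbf P_1^\star$, and form $\widehat{\boldsymbol\Pi}$ and $\widehat{\boldsymbol\Pi}^{(0)}$ in the same way from the estimates. Put $d_\otimes=d/\sqrt K$ and
$$
\varepsilon_n^{\rm init}=\|\widehat{\boldsymbol\Gamma}_n^{\rm init}-\boldsymbol\Gamma_n^{\rm init}\|_{\rm op},\qquad
\varepsilon=\min\Big\{2\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op},\ \sqrt{2/K}\,\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_F\Big\}.
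$$

**Proposition 4.5 (Dimension-free scatter rates).** *Under Assumptions 4.1(a)–(c), with no condition on $p/M$,*
$$
\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_2=O_P(\sqrt{p/M}),\qquad
\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_F+\max_n\|\widehat{\boldsymbol\Gamma}_n^{\rm init}-\boldsymbol\Gamma_n^{\rm init}\|_F=O_P(M^{-1/2}).
$$

**Theorem 4.6 (Error of the initial estimate).** *Under Assumptions 4.1(a),(d), any choice of the initial projectors satisfies*
$$
d(\widehat{\mathbf P}_n^{(0)},\mathbf P_n^\star)\le\frac{2\sqrt{K_n}\,\varepsilon_n^{\rm init}}{\Delta_n^{\rm init}},\qquad
d_\otimes(\widehat{\boldsymbol\Pi}^{(0)},\boldsymbol\Pi^\star)\le2\Big\{\sum_n\big(\varepsilon_n^{\rm init}/\Delta_n^{\rm init}\big)^2\Big\}^{1/2}.
$$
*If (b) and (c) also hold, then $\varepsilon_n^{\rm init}=O_P(M^{-1/2})$.*

**Theorem 4.7 (Error of every block update).** *Under Assumptions 4.1(a),(d), simultaneously for all $\mathsf P_{-n}$, every block update $\widehat{\mathbf P}_n$ satisfies*
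$$
d(\widehat{\mathbf P}_n,\mathbf P_n^\star)\le\sqrt{K_n}\,\varepsilon/\Delta_n^{\rm sgn}.
$$
*The update is unique if $2\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op}<\Delta_n^{\rm sgn}$. After any sweep, and at any coordinatewise or global maximizer of $\widehat\Psi$,*
$$
d_\otimes(\widehat{\boldsymbol\Pi},\boldsymbol\Pi^\star)\le\varepsilon\Big\{\sum_n(\Delta_n^{\rm sgn})^{-2}\Big\}^{1/2}.
$$
*If (b) and (c) also hold, then $\varepsilon=O_P\{(KM)^{-1/2}\}$, and both $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op}$ and $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_F$ are $O_P(M^{-1/2})$.*

The first term in the definition of $\varepsilon$ gives the deterministic bounds of Yang et al. (2026), with the same constants. Their stochastic rates assume $p/M\to0$ and involve a quantity $\chi_M(q)\ge\sqrt{\log(2q)/M}$, evaluated at $q=P_n$ or $q=p$. Theorems 4.6 and 4.7 imply those rates and improve them by factors of at least $\sqrt{\log(2P_n)}$ and $\sqrt{K\log(2p)}$, respectively.

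## 5 Discussion

One-sweep recovery holds because the projectors in the other modes affect only the nonnegative weights in a sum of increasing functions of $\boldsymbol\Sigma_n$. The proof of (4)–(6) does not use the product form of $\boldsymbol\Sigma_{-n}$. It therefore applies whenever the shape matrix separates between mode $n$ and the remaining modes, with $(\theta_k,\mathbf v_k)$ taken to be the eigenpairs of $\boldsymbol\Sigma_{-n}$.

We do not claim that the sample rates are optimal. They pass through the full $p\times p$ matrix $\widehat{\boldsymbol\Omega}$, and a direct analysis of the block scatters may improve them. We have not revisited the results of Yang et al. (2026) on vectorized targets, reconstruction, convergence of objective values or dimension selection.

## Appendix A Proofs of the population results

### A.1 Proof of Theorem 4.3

*Step 1: $\boldsymbol\Omega$ is an increasing function of $\boldsymbol\Sigma$.* Let $\mathbf y\sim N(\mathbf 0,\boldsymbol\Sigma)$. Signs ignore positive scalar factors, so $\mathbf s_m$ has the law of $\mathbf y/\|\mathbf y\|_2$. Multiplying the density of $\mathbf y$ by $e^{-t\|\mathbf y\|_2^2/2}$ gives $c(t)=\det(\mathbf I+t\boldsymbol\Sigma)^{-1/2}$ times the centered normal density with covariance $\boldsymbol\Sigma(\mathbf I+t\boldsymbol\Sigma)^{-1}$. Hence
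$$
\boldsymbol\Omega=\frac12\int_0^\infty\mathbb E\big(\mathbf y\mathbf y^Te^{-t\|\mathbf y\|_2^2/2}\big)\,dt=f(\boldsymbol\Sigma),\qquad
f(x)=\frac12\int_0^\infty\frac{x}{1+tx}\,c(t)\,dt. \tag{A.1}
$$
Fubini's theorem applies because the entries of $\mathbf y\mathbf y^T/\|\mathbf y\|_2^2$ are bounded. On $(0,\infty)$ the function $f$ is finite, since its integrand is $O(t^{-1-p/2})$, and strictly increasing, since its integrand is. In the product eigenbasis of $\boldsymbol\Sigma$, the diagonal entries of $\boldsymbol\Omega$ are the expectations (3). Thus $\omega_{(a,k)}=f(\theta_k\lambda_{n,a})$.

*Step 2: $\boldsymbol\Gamma_n(\mathbf W)$ is an increasing function of $\boldsymbol\Sigma_n$.* Insert $f(\boldsymbol\Sigma_{-n}\otimes\boldsymbol\Sigma_n)=\sum_k\mathbf v_k\mathbf v_k^T\otimes f(\theta_k\boldsymbol\Sigma_n)$ into (2). This gives
$$
\boldsymbol\Gamma_n(\mathbf W)=h(\boldsymbol\Sigma_n),\qquad h(x)=\sum_kw_kf(\theta_kx). \tag{A.2}
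$$
The weights $w_k$ are nonnegative and sum to $\operatorname{tr}\mathbf W>0$, so $h$ is strictly increasing. Since $h(\lambda_{n,a})=g_{n,a}(\mathbf W)$, this proves (4), the ordering and the ties. It also proves (5): $\delta_n(\mathbf W)$ is the $w_k$-weighted sum of the positive numbers $f(\theta_k\lambda_{n,K_n})-f(\theta_k\lambda_{n,K_n+1})$, whose minimum is $\Delta_n^{\rm sgn}$.

*Step 3: curvature.* Write $\boldsymbol\Gamma=\boldsymbol\Gamma_n(\mathbf W)$ and $\delta=\delta_n(\mathbf W)$. Lowering the first $K_n$ eigenvalues of $\boldsymbol\Gamma$ by $\delta$ leaves the eigenvalues in order, so $\mathbf P_n^\star$ is a leading eigenprojector of $\boldsymbol\Gamma-\delta\mathbf P_n^\star$. By Ky Fan's principle,
$$
0\le\operatorname{tr}\{(\boldsymbol\Gamma-\delta\mathbf P_n^\star)(\mathbf P_n^\star-\mathbf P_n)\}
=\operatorname{tr}\{\boldsymbol\Gamma(\mathbf P_n^\star-\mathbf P_n)\}-\delta\,d(\mathbf P_n,\mathbf P_n^\star)^2,
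$$
which is (6).

Now take $\mathbf W=\bigotimes_{j\ne n}\mathbf P_j$, whose trace is $K_{-n}$. Then (5) is the block eigengap bound, and (5) and (6) give (7). So every population update returns $\mathbf P_n^\star$, and a sweep returns $\mathsf P^\star$. ∎

### A.2 Proof of Corollary 4.4

Replace $\mathbf P_1,\dots,\mathbf P_N$ by their targets one at a time, and add the $N$ instances of (7). ∎

### A.3 Proof of Proposition 4.2

Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $\boldsymbol\Sigma$. For $0<y\le x\le\nu_{\max}$, formula (A.1) gives
$$
f(x)-f(y)=\frac{x-y}2\int_0^\infty\frac{c(t)\,dt}{(1+tx)(1+ty)}
\ge\frac{x-y}2\int_0^\infty\frac{dt}{(1+t\nu_{\max})^{p/2+2}}
=\frac{x-y}{(p+2)\nu_{\max}} .
$$
Take $x=\theta_k\lambda_{n,K_n}$ and $y=\theta_k\lambda_{n,K_n+1}$. The trace normalization gives $\lambda_{n,P_n}\le1$, so $\theta_k\ge\nu_{\min}$ and $x-y\ge\nu_{\min}\Delta_n^\Sigma$. This proves the first bound. The second is (5) with $\mathbf W=\mathbf I$. ∎

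## Appendix B Proofs of the statistical results

### B.1 Proof of Proposition 4.5

A bar denotes an average over $m$. For i.i.d. scalars, vectors or matrices $\mathbf Y_m$, a variance calculation gives
$$
\mathbb E\|\overline{\mathbf Y}-\mathbb E\mathbf Y_1\|_F\le\big(\mathbb E\|\mathbf Y_1\|_F^2/M\big)^{1/2}. \tag{B.1}
$$
Put $r_m=\|\mathbf x_m-\boldsymbol\mu\|_2$. Since $\operatorname{tr}\boldsymbol\Sigma=p$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[\kappa_0^{-1},\kappa_0]$, and therefore
$$
\sqrt{p/\kappa_0}\;\xi_m\le r_m\le\sqrt{\kappa_0p}\;\xi_m .
$$
By (A.1), $f(x)/x$ is decreasing, so $\omega_{\max}\le\kappa_0\omega_{\min}$. As $p\ge2$ and $\operatorname{tr}\boldsymbol\Omega=1$, also $\omega_{\max}+\omega_{\min}\le1$. Hence $\mathbf I-\boldsymbol\Omega\succeq(1+\kappa_0)^{-1}\mathbf I$.

*The center.* For unit vectors $\mathbf s,\mathbf e$ and $r,\rho>0$,
$$
\|r\mathbf s-\rho\mathbf e\|_2-(r-\rho\,\mathbf s^T\mathbf e)\ge\frac{\rho^2\{1-(\mathbf s^T\mathbf e)^2\}}{2(r+\rho)}. \tag{B.2}
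$$
Indeed, write the left side as $A-B$. Then $A^2-B^2$ equals the numerator on the right, so $|B|\le A\le r+\rho$ and $2(r+\rho)(A-B)\ge A^2-B^2$.

Fix $t>0$ and let $\rho=t\sqrt{\kappa_0p/M}$. Suppose that $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_2\ge\rho$, and put $\mathbf e=\mathfrak s(\widehat{\boldsymbol\mu}-\boldsymbol\mu)$. By convexity, the sum of distances to the observations is no larger at $\boldsymbol\mu+\rho\mathbf e$ than at $\boldsymbol\mu$. Averaging (B.2) therefore gives
$$
2\|\overline{\mathbf s}\|_2\ge\frac1M\sum_m\frac{\rho}{r_m+\rho}\{1-(\mathbf s_m^T\mathbf e)^2\}.
$$
With $b_m=t/(\sqrt M\xi_m)$, we have $\rho/(r_m+\rho)\ge b_m/(1+b_m)\ge b_m-b_m^2$. Setting $\mathbf H=M^{-1}\sum_m\xi_m^{-1}(\mathbf I-\mathbf s_m\mathbf s_m^T)$, we obtain
$$
2\sqrt M\,\|\overline{\mathbf s}\|_2\ge t\,\mathbf e^T\mathbf H\mathbf e-t^2M^{-1/2}\,\overline{\xi^{-2}} .
$$
Since $\xi_m$ and $\mathbf s_m$ are independent, $\mathbb E\mathbf H=\mathbb E(\xi_1^{-1})(\mathbf I-\boldsymbol\Omega)\succeq c_0\mathbf I$, where $c_0=c_\xi/(1+\kappa_0)$. Our supposition thus implies
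$$
c_0t\le2\sqrt M\,\|\overline{\mathbf s}\|_2+t\,\|\mathbf H-\mathbb E\mathbf H\|_{\rm op}+t^2M^{-1/2}\,\overline{\xi^{-2}} .
$$
Apply (B.1) to $\mathbf s_m$, which has mean zero, and separately to $\xi_m^{-1}$ and $\xi_m^{-1}\mathbf s_m\mathbf s_m^T$. The right side then has expectation at most $2+(2t\sqrt{C_\xi}+t^2C_\xi)/\sqrt M$. Markov's inequality yields
$$
\limsup_{M\to\infty}\mathbb P\big(\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_2\ge t\sqrt{\kappa_0p/M}\big)\le\frac2{c_0t}.
$$
Since $t$ is arbitrary, the first rate follows.

*The scatters.* For $\mathbf y\ne\mathbf 0$ and any $\mathbf z$,
$$
\|\mathbf y\|_2\{\mathfrak s(\mathbf y)-\mathfrak s(\mathbf z)\}=\mathbf y-\mathbf z+(\|\mathbf z\|_2-\|\mathbf y\|_2)\,\mathfrak s(\mathbf z).
$$
Hence $\|\widehat{\mathbf s}_m-\mathbf s_m\|_2\le2\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_2/r_m$. Let $\mathbf S_m$ and $\widehat{\mathbf S}_m$ denote either the mode-$n$ unfoldings or the sign vectors themselves. Their Frobenius norms are at most one, so
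$$
\frac1M\sum_m\|\widehat{\mathbf S}_m\widehat{\mathbf S}_m^T-\mathbf S_m\mathbf S_m^T\|_F
\le\frac2M\sum_m\|\widehat{\mathbf s}_m-\mathbf s_m\|_2
\le4\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_2\,\overline{r^{-1}} .
$$
This is $O_P(M^{-1/2})$, because $\mathbb E r_m^{-1}\le\sqrt{\kappa_0C_\xi/p}$. By (B.1), the average of $\mathbf S_m\mathbf S_m^T$ is within $O_P(M^{-1/2})$ of its mean in Frobenius norm. The triangle inequality gives both scatter rates. ∎

### B.2 Proofs of Theorems 4.6 and 4.7

Let $\widehat{\mathbf P}_n$ maximize $\operatorname{tr}\{\widehat{\boldsymbol\Gamma}_n(\mathbf W)\mathbf P\}$ over rank-$K_n$ projectors. Put $\mathbf D=\mathbf P_n^\star-\widehat{\mathbf P}_n$ and $d_n=d(\widehat{\mathbf P}_n,\mathbf P_n^\star)$. Then $\|\mathbf D\|_F=\sqrt2\,d_n$, and $\|\mathbf D\|_*\le2\sqrt{K_n}\,d_n$ because $\mathbf D$ has rank at most $2K_n$. Optimality gives $\operatorname{tr}\{\widehat{\boldsymbol\Gamma}_n(\mathbf W)\mathbf D\}\le0$. By (6) and (2),
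$$
\delta_n(\mathbf W)\,d_n^2
\le\operatorname{tr}\big[\{\boldsymbol\Gamma_n(\mathbf W)-\widehat{\boldsymbol\Gamma}_n(\mathbf W)\}\mathbf D\big]
=\operatorname{tr}\{(\boldsymbol\Omega-\widehat{\boldsymbol\Omega})(\mathbf W\otimes\mathbf D)\}. \tag{B.3}
$$
This holds for all $\mathbf W$ at once, so $\mathbf W$ may depend on the data.

For $\mathbf W=\mathbf I$, the middle term is at most $2\sqrt{K_n}\,\varepsilon_n^{\rm init}d_n$. This proves the mode-wise bound of Theorem 4.6.

For $\mathbf W=\bigotimes_{j\ne n}\mathbf P_j$, we have
$$
\|\mathbf W\otimes\mathbf D\|_*\le2K_{-n}\sqrt{K_n}\,d_n,\qquad
\|\mathbf W\otimes\mathbf D\|_F=\sqrt{2K_{-n}}\,d_n .
$$
The last term of (B.3) is therefore at most $K_{-n}\sqrt{K_n}\,\varepsilon\,d_n$. Together with (5), this proves the mode-wise bound of Theorem 4.7.

Taking $\mathbf B$ of rank one in (2) gives $\|\widehat{\boldsymbol\Gamma}_n^{\rm blk}-\boldsymbol\Gamma_n^{\rm blk}\|_{\rm op}\le K_{-n}\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op}$. By Weyl's inequality, each eigenvalue moves by at most this amount. The sample eigengap is thus at least $K_{-n}(\Delta_n^{\rm sgn}-2\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\rm op})$, which gives the uniqueness claim.

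After a sweep, or at a coordinatewise or global maximizer, every component is a block update and obeys the mode-wise bound. The joint bounds in both theorems now follow from
$$
d_\otimes(\widehat{\boldsymbol\Pi},\boldsymbol\Pi^\star)^2
=1-\prod_n\frac{\operatorname{tr}(\widehat{\mathbf P}_n\mathbf P_n^\star)}{K_n}
=1-\prod_n\Big(1-\frac{d_n^2}{K_n}\Big)\le\sum_n\frac{d_n^2}{K_n}.
$$
Proposition 4.5 supplies the stochastic orders. ∎

## References

Boente G, Rodriguez D, Sued M (2019) The spatial sign covariance operator: asymptotic results and applications. J Multivar Anal 170:115–128

Dürre A, Vogel D, Tyler DE (2014) The spatial sign covariance matrix with unknown location. J Multivar Anal 130:107–117

Dürre A, Tyler DE, Vogel D (2016) On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. Stat Probab Lett 111:80–85

Fan K (1949) On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc Natl Acad Sci USA 35:652–655

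Gervini D (2008) Robust functional estimation using the median and spherical principal components. Biometrika 95:587–600

He Y, Wang Y, Yu L, Zhou W, Zhou WX (2022) Matrix Kendall's tau in high-dimensions: a robust statistic for matrix factor model. arXiv:2207.09633

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Statistical Research Report, University of Oslo

Locantore N, Marron JS, Simpson DG, Tripoli N, Zhang JT, Cohen KL (1999) Robust principal component analysis for functional data. Test 8:1–73

Lu H, Plataniotis KN, Venetsanopoulos AN (2008) MPCA: multilinear principal component analysis of tensor objects. IEEE Trans Neural Netw 19:18–39

Magnus JR (1986) The exact moments of a ratio of quadratic forms in normal variables. Ann Écon Stat 4:95–109

Marden JI (1999) Some robust estimates of principal components. Stat Probab Lett 43:349–359

Minsker S, Strawn N (2023) The geometric median and applications to robust mean estimation. arXiv:2307.03111

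Vu VQ, Lei J (2013) Minimax sparse principal subspace estimation in high dimensions. Ann Stat 41:2905–2947

Yang D, Liang W, Zhou L, Feng L (2026) Spatial-sign-based multilinear principal component analysis for tensor data. arXiv:2608.29862
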